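# When Is Metric-based Local Differential Privacy Free? A Sharp Threshold for Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a kernel density of size $\mu$ to constant relative error takes $\Theta(1/\mu)$ samples without privacy and $\Omega(1/\mu^2)$ samples under local differential privacy (LDP) with a constant budget. Metric-based LDP (mLDP) has been proposed as a way to recover the lost accuracy. We determine when it recovers all of it.

Consider one-round protocols on $\mathbb R^m$ whose privacy loss is at most $\varepsilon\|x-x'\|$ except with probability $\eta$. Suppose that $m_\eta=m(1-\eta^{2/m})$ is at least a large multiple of $\ln(1/\mu)$. For the Gaussian kernel with bandwidth $\omega$, there is a sharp threshold at $\varepsilon^*=2\sqrt{m_\eta}/\omega$. At any constant factor above $\varepsilon^*$, the non-private number of users suffices, up to a constant. At any constant factor below it, every protocol needs polynomially more. We also find the threshold for every radial kernel that is positive semidefinite in all dimensions, and for the Laplacian kernel on the Hamming cube. For the $l_2$-LSH kernel the threshold is zero.

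The protocol rests on a general transformation: each user appends a noisy value of the log-likelihood of their own report. The lower bound follows from a heat-flow inequality.

## 1 INTRODUCTION

Kernel density estimation (KDE) computes, for a query $q$, the average of a kernel $k(x,q)$ over data points $x$. In high dimensions this average is often tiny, and tasks such as classification and anomaly detection compare one tiny value with another. The non-private literature therefore asks for a small *relative* error whenever the density exceeds a floor $\mu$ [Charikar and Siminelakis, 2017]. This takes $\Theta(1/\mu)$ samples, because points far from $q$ contribute almost no variance.

Local differential privacy [Duchi et al., 2013] destroys this locality. All users' reports must look alike, so a distant user adds as much noise as a nearby one, and $\Omega(1/\mu^2)$ users are needed. Metric-based LDP [Chatzikokolakis et al., 2013, Alvim et al., 2018] requires only that nearby points be hard to distinguish. It thus leaves room for a server to discount distant users.

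Zhou et al. [2024] introduced KDE under mLDP on the premise that this relaxation suits the problem better than LDP. They combine locality-sensitive hashing (LSH) with randomized response and support the premise experimentally. Their accuracy guarantee, however, is additive, and it requires a privacy budget that grows as the inverse square of the error.

In this paper, we ask whether mLDP can remove the statistical cost of local privacy for KDE, and at what budget. The difficulty is that each user reports once, before any query is known. A single report must reveal little about its owner's exact position, yet produce almost no noise at any distant query.

### 1.1 MAIN CONTRIBUTIONS

Let $u_0$ be the rate at which the kernel decays, in the sense that $k(x,q)=\exp(-(u_0+o(1))\|x-q\|^2/2\omega^2)$ at large distances. We prove that privacy is free above, and polynomially expensive below, the budget

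$$\varepsilon^*=\frac{2}{\omega}\sqrt{u_0\,m\,(1-\eta^{2/m})}.$$

Our contributions are as follows.

- We introduce the *likelihood tag*, one real number that can be appended to a mechanism on any domain. It multiplies the privacy loss by at most $1+\theta$. For symmetric mechanisms, it gives an unbiased estimator of their Bhattacharyya kernel $B(x,q)$ with second moment at most $13B(x,q)/\theta$. Up to the factor $13/\theta$, this matches a non-private LSH collision. (Section 3)
- We design TAG-KDE, which uses $O(1/\mu)$ users above the threshold. Each user sends $O(\log(1/\mu))$ numbers. For the Gaussian kernel, the dependence on the relative error is also optimal. (Section 3)
- We prove that below the threshold every one-round protocol needs $\mu^{-1-\Omega(1)}$ users, even under a weaker privacy definition. (Section 4)
- On the Hamming cube, we show that the threshold for the Laplacian kernel under pure mLDP is $2\operatorname{arccosh}(e^{1/\omega})$. (Appendix C)

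### 1.2 RELATED WORK

**Relative-Error KDE.** Charikar and Siminelakis [2017], Charikar et al. [2020] and Gorodissky and Wagner [2026] use LSH to speed up relative-error KDE when the data are available in the clear. We use their accuracy criterion and study the number of users.

**Differentially Private KDE.** High-dimensional KDE has been studied with a trusted curator [Coleman and Shrivastava, 2021, Wagner et al., 2023, Backurs et al., 2024] and with a trusted shuffler [Wagner, 2025]. The additive error of linear queries under one-round LDP is characterized by Edmonds et al. [2020]. Kroshnin and Suvorikova [2026] adapt to the local density using interaction and a data-dependent privacy definition.

**Data Analytics under Metric-based LDP.** Earlier work covers location release [Andrés et al., 2013], range counting [Xiang et al., 2020] and similarity search [Fernandes et al., 2021]. The closest work is Zhou et al. [2024], from which we take the model and the probabilistic form of mLDP. To our knowledge, none of these works attains the non-private sample complexity for relative-error KDE or determines when it is attainable.

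**Techniques.** Several of our ingredients are known. Random projection followed by noise appears in Kenthapadi et al. [2013] and, for metric privacy, in Feyisetan and Kasiviswanathan [2021]. Huber noise was used for privacy by Gowtham et al. [2022]. The tag is a softened form of the auxiliary variable in slice sampling [Neal, 2003], and its noise is removed by classical deconvolution [Stefanski and Carroll, 1990]. The Bhattacharyya kernel is due to Jebara and Kondor [2003], and the symmetry of log-likelihood ratios is standard in coding theory [Richardson and Urbanke, 2008]. The square that we complete in the lower bound is the one behind the variational formula of Donsker and Varadhan [1975].

## 2 PRELIMINARIES

This section describes the kernels, the privacy model and the problem.

**Radial Kernels.** We consider kernels $k(x,q)=K(\|x-q\|/\omega)$ on $\mathbb R^m$ with

$$K(r)=\int e^{-ur^2/2}\,\nu(du) \tag{1}$$

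for a probability measure $\nu$ on $(0,\infty)$. By Schoenberg [1938], these are exactly the continuous profiles with $K(0)=1$ and $K(\infty)=0$ that are positive semidefinite in every dimension. The *tail rate* of $K$ is

$$u_0=\inf\operatorname{supp}\nu=\lim_{r\to\infty}\frac{-2\ln K(r)}{r^2}.$$

The Gaussian kernel $e^{-r^2/2}$ has $u_0=1$. The exponential, Matérn and rational quadratic kernels have $u_0=0$. So does the $l_2$-LSH kernel studied by Zhou et al. [2024], which is positive semidefinite because it is a collision probability, and which decays as $1/r$.

**Metric-based Local Differential Privacy.** In a *one-round protocol*, a public seed is drawn independently of the data. Each user then applies a mechanism to their point, using the seed and independent private coins. Different users may use different mechanisms. The server answers queries from the seed and the reports.

**Definition 1** ($(\varepsilon,\eta)$-mLDP). *Let $\eta\in[0,1)$. A mechanism provides $(\varepsilon,\eta)$-mLDP if, for every $x,x'$, with probability at least $1-\eta$ over the seed, its report densities satisfy $p_x(y)\le e^{\varepsilon\|x-x'\|}p_{x'}(y)$ for all $y$.*

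The case $\eta=0$ is pure mLDP. Zhou et al. [2024] also allow an additive constant $\delta$ in the exponent. Our algorithm does not need it, and our lower bound tolerates it. Writing $\mathcal M(x)$ for the pair of seed and report, we call $\mathcal M$ *weakly $(\varepsilon,\delta,\eta)$-private* if

$$\Pr[\mathcal M(x)\in E]\le e^{\varepsilon\|x-x'\|+\delta}\Pr[\mathcal M(x')\in E]+\eta \tag{2}$$

for all $x,x'$ and all events $E$. Definition 1 implies Eq. 2 with $\delta=0$.

We define the *effective dimension* and the *normalized budget* by

$$m_\eta=m(1-\eta^{2/m}),\qquad \gamma=\varepsilon\omega/\sqrt{m_\eta}.$$

The value $m_\eta$ lies between $1-1/e$ and $1$ times $\min\{m,2\ln(1/\eta)\}$. We work in the regime $m_\eta\ge C\ln(1/\mu)$, where the dimension is at least logarithmic and $\eta$ is polynomially small. Some condition on $\eta$ is necessary, since publishing $x$ with probability $\eta$ provides $(0,\eta)$-mLDP.

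**Kernel Density Estimation.** For a distribution $P$, let $\mathrm{KDE}_P(q)=\mathbb E_{x\sim P}\,k(x,q)$. Throughout, $0<\alpha\le1/2$ and $0<\mu\le1/8$.

**Definition 2** ($(\alpha,\mu)$-Accurate KDE). *A protocol with $n$ users is $(\alpha,\mu)$-accurate if, for every $P$ and $q$, when the users hold independent samples from $P$,*

$$\Pr\Big[\,|\widehat{\mathrm{KDE}}(q)-\mathrm{KDE}_P(q)|\le\alpha\max\{\mathrm{KDE}_P(q),\mu\}\Big]\ge 2/3.$$

*We write $n^*$ for the least $n$ for which such a one-round protocol exists under $(\varepsilon,\eta)$-mLDP.*

Without privacy, $\Theta(1/(\alpha^2\mu))$ users are necessary and sufficient. For necessity, place mass $\mu$ or $(1+5\alpha)\mu$ at $q$ and the rest far away. Under LDP with a constant budget, the same pair requires $\Omega(1/(\alpha\mu)^2)$ users [Duchi et al., 2013].

## 3 OUR ALGORITHM

This section presents TAG-KDE and its guarantees.

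### 3.1 THE TAG-KDE FRAMEWORK

**Overview.** Suppose that a user sends $Y=x+Z$ with Gaussian noise $Z$. In high dimensions, $\|Y-q\|^2$ says little about $\|x-q\|^2$, because the fluctuation of $\|Z\|^2$ hides the signal. That fluctuation does almost nothing for privacy, so the user can afford to disclose it approximately.

In general, take any mechanism with positive densities $p_x$, and let $\theta\in(0,1]$. Draw $N=E_1/\theta-E_2$, where $E_1,E_2$ are independent standard exponential variables. The *tagged mechanism* reports

$$Y\sim p_x\qquad\text{and}\qquad S=\ln p_x(Y)+N. \tag{3}$$

For any later query $q$, the server can compute $S-\ln p_q(Y)$. This is a noisy log-likelihood ratio between the unknown point $x$ and the query. The noise $N$ can be removed in expectation by the operator

$$D\varphi=\varphi+(1-1/\theta)\varphi'-\varphi''/\theta.$$

The asymmetry of $N$ matters. Its long right tail makes the tag cheap in privacy, while its short left tail rarely makes a distant point look close.

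**Report Construction.** Gaussian noise does not provide mLDP at large distances. We therefore project to a small even dimension $L$ and give the noise exponential tails. Fix $\theta\in(0,1/8]$ and set

$$\sigma=\frac{(1+\theta)^4\sqrt{m_\eta}}{\varepsilon},\qquad R=(1+\theta)\sqrt L,\qquad \rho(r)=\begin{cases}r^2/2,&r\le R,\\ Rr-R^2/2,&r>R.\end{cases}$$

> **Algorithm 1: TAG-KDE Report Construction**
>
> ▷ *Server side, independently for each user $i$*
> 1. Draw an $L\times m$ matrix $A_i$ with independent $\mathcal N(0,1)$ entries.
> 2. If $\|A_i\|_{\rm op}>(1+\theta)\sqrt m$, replace $A_i$ by $0$.
> 3. Publish $\Pi_i=A_i/(\sigma\sqrt L)$.
>
> ▷ *User $i$ with point $x_i$*
>
> 4. Draw $Z\in\mathbb R^L$ with density proportional to $e^{-\rho(\|z\|)}$, and draw $N$.
> 5. Report $Y_i=\Pi_ix_i+Z$ and $S_i=N-\rho(\|Z\|)$.

**KDE Query Processing.** Let $\kappa=L/2$. For complex $\zeta$ and real $\ell,t$, define

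$$\varphi_\zeta(\ell)=\frac{\cosh\big(\ell\sqrt{1/4-2\zeta}\big)}{\cosh(\ell/2)},\qquad J(t)=\frac{\kappa!\,e^{\kappa(1+\mathrm it)}}{2\pi\kappa^\kappa(1+\mathrm it)^{\kappa}}.$$

Our estimator of $\exp(-b\|x-q\|^2/\sigma^2)$ uses the function

$$G_b(\xi)=\operatorname{Re}\int_{-t_0}^{t_0}(D\varphi_{b/(1+\mathrm it)})(\xi)\,J(t)\,dt, \tag{4}$$

where $t_0$ is the constant in Lemma 2. The integral corrects the bias caused by the projection. For the kernel in Eq. 1, choose $\bar u$ with $\nu((\bar u,\infty))\le\alpha/8$, and set

$$G=\int_{(0,\bar u]}G_{u\sigma^2/(2\omega^2)}\,\nu(du),\qquad \bar b=\frac{\bar u\sigma^2}{2\omega^2}=\frac{\bar u(1+\theta)^8}{2\gamma^2}.$$

> **Algorithm 2: TAG-KDE Query Processing**
> 1. For each user $i$, compute $\xi_i=S_i+\frac12\|Y_i-\Pi_iq\|^2$.
> 2. Return $\widehat{\mathrm{KDE}}(q)=\frac1n\sum_iG(\xi_i)$.

Once $\theta$ and $L$ are fixed, the reports do not depend on the kernel or its bandwidth.

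### 3.2 THEORETICAL ANALYSIS

We now state the privacy, accuracy and cost of TAG-KDE. Proofs are in Appendix B.

**Privacy Analysis.** The tag increases the privacy loss only slightly, whatever the underlying metric.

**Lemma 1.** *The densities $\tilde p_x$ of the tagged mechanism satisfy, for all $x,x',y,s$,*

$$\Big|\ln\frac{\tilde p_x(y,s)}{\tilde p_{x'}(y,s)}\Big|\le(1+\theta)\Big|\ln\frac{p_x(y)}{p_{x'}(y)}\Big|.$$

**Theorem 1.** *There is $c_\theta\in(0,\theta^2/4]$, depending only on $\theta$, such that Algorithm 1 provides $(\varepsilon,\eta)$-mLDP whenever $L\le c_\theta m_\eta$.*

**Approximation Analysis.** Call a mechanism *symmetric* if, for all $x,q$, the law of $\ln(p_x/p_q)$ under $p_x$ equals the law of $\ln(p_q/p_x)$ under $p_q$. Examples are randomized response and additive noise with an even density. Its *Bhattacharyya kernel* is $B(x,q)=\int\sqrt{p_xp_q}$.

**Theorem 2.** *Let $(Y,S)$ be the tagged report of a symmetric mechanism on input $x$, and let $\varphi(\ell)=\operatorname{sech}(\ell/2)$. For every $q$, the statistic $T=(D\varphi)(S-\ln p_q(Y))$ satisfies*

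$$\mathbb E\,T=B(x,q),\qquad \mathbb E\,T^2\le 13B(x,q)/\theta.$$

For Gaussian noise of variance $\sigma^2$, the kernel $B$ is Gaussian with bandwidth $2\sigma$. This is the source of the constant $2$ in the threshold. The next lemma accounts for the projection and the modified tails, and covers other bandwidths.

**Lemma 2.** *There are $t_0,c,C>0$, depending only on $\theta$ and $\bar b$, with the following property. Let $4/\theta^2\le L\le c_\theta m_\eta$, $0\le b\le\bar b$ and $r=\|x_i-q\|/\sigma$. Then*

$$\big|\mathbb E\,G_b(\xi_i)-e^{-br^2}\big|\le Ce^{-cL},\qquad \mathbb E\,G_b(\xi_i)^2\le C\Big(e^{-br^2}+e^{-r^2/(8(1+\theta))}+e^{-cL}\Big).$$

The cost of privacy is therefore governed by a comparison between the kernel and a single Gaussian. Define

$$u_1=\frac{\gamma^2}{4(1+\theta)^9},\qquad W=\sup_{r\ge0}\frac{e^{-u_1r^2/2}}{K(r)+\mu}.$$

**Theorem 3.** *There is $C$, depending only on $\theta,\gamma,\bar u$, such that TAG-KDE is $(\alpha,\mu)$-accurate whenever*

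$$C\ln\frac1{\alpha\mu}\le L\le c_\theta m_\eta\qquad\text{and}\qquad n\ge\frac{CW}{\alpha^2\mu}.$$

*The same error bound holds for every fixed data set, with $P$ its empirical distribution.*

**Corollary 1.** *Fix $K,\alpha,\gamma$ and $\vartheta>0$. There is $C$ such that the following hold when $m_\eta\ge C\ln(1/\mu)$.*

1. *If $\gamma>2\sqrt{u_0}$, then $n^*\le C/\mu$.*
2. *If $\gamma=2a\sqrt{u_0}$ with $0<a\le1$, then $n^*\le C\mu^{-(2-a^2)-\vartheta}$.*

*For the Gaussian kernel and $\gamma>2$, we have $n^*\le C/(\alpha^2\mu)$ when $m_\eta\ge C\ln(1/(\alpha\mu))$, where $C$ depends only on $\gamma$.*

**Complexity Analysis.** We may take $L=O(\log(1/(\alpha\mu)))$. The server prepares each matrix in $O(mL^2)$ arithmetic operations. Each user computes a projection in $O(mL)$ operations, samples the noise, and sends $L+1$ real numbers. A query costs $O(mL)$ operations and one evaluation of the scalar function $G$ per report.

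## 4 LOWER BOUNDS

This section shows that no one-round protocol has a lower threshold. The hard instances are a wide cloud around the query, with or without a small cluster at its center. For $0<s<t$ and $\lambda\in(0,1]$, let

$$P_{0,q}=\mathcal N(q,tI),\qquad P_{1,q}=(1-\lambda)\,\mathcal N(q,tI)+\lambda\,\mathcal N(q,sI).$$

For a mechanism $\mathcal M$, let $g_\tau(q,\cdot)$ be the density of $\mathcal M(X)$ when $X\sim\mathcal N(q,\tau I)$. Let $V_q=\nabla_q\ln g_s(q,Y)$ with $Y\sim g_s(q,\cdot)$. Privacy bounds this score outside a rare event.

**Lemma 3.** *Let $\mathcal M$ be weakly $(\varepsilon,\delta,\eta)$-private, $m\ge2$ and $\theta\in(0,1)$. Set*

$$\Lambda=\Big(\varepsilon+\sqrt{2(\delta+1)/s}\Big)\sqrt{\frac{m}{(1-\theta)m_\eta}},\qquad \Gamma=\frac{2m}{s}\sqrt{2m\eta^\theta}.$$

*Then $\mathbb E\big[\|V_q\|^2\,\mathbf 1\{\|V_q\|>\Lambda\}\big]\le\Gamma$ for every $q$.*

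A bounded score limits how well the two instances can be distinguished at a random query. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and write $\mathcal MP$ for the law of $\mathcal M(X)$ when $X\sim P$.

**Lemma 4.** *Let $p\in(1,2]$. There is a probability density $\pi$ on $\mathbb R^m$, depending only on $m,s,t,\lambda,p$, such that every mechanism satisfying the conclusion of Lemma 3 has*

$$\mathbb E_{q\sim\pi}\,H^2(\mathcal MP_{0,q},\mathcal MP_{1,q})\le\lambda^p\Big(3+\frac{t\Gamma}{\lambda}\Big)\exp\Big(\frac{p(p-1)\Lambda^2t}{8}\Big).$$

**Theorem 4.** *Fix $K$ with $u_0>0$, and fix $a\in(0,1)$, $\delta\ge0$ and $\vartheta>0$. Let $\gamma=2a\sqrt{u_0}$. There is $C$ such that, if $\mu\le1/C$ and $m_\eta\ge C\ln(1/\mu)$, every $(1/2,\mu)$-accurate one-round protocol with weakly $(\varepsilon,\delta,\eta)$-private mechanisms has $n\ge\mu^{-e(a)+\vartheta}$, where*

$$e(a)=\begin{cases}2-2a^2,&a^2\le1/3,\\[2pt] 1+\dfrac{(1-a^2)^2}{4a^2},&a^2>1/3.\end{cases}$$

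The exponent $e(a)$ exceeds $1$ for every $a<1$, and it tends to the LDP exponent $2$ as $a\to0$. Combining Corollary 1 and Theorem 4 gives our main result.

**Theorem 5** (Sharp Threshold). *Fix a kernel as in Eq. 1, an error $\alpha$ and a constant $\gamma>0$, and let $\varepsilon=\gamma\sqrt{m_\eta}/\omega$. There are $c,C>0$, depending only on $K,\alpha,\gamma$, such that whenever $\mu\le1/C$ and $m_\eta\ge C\ln(1/\mu)$,*

$$\frac c\mu\le n^*\le\frac C\mu\quad\text{if }\gamma>2\sqrt{u_0},\qquad\qquad n^*\ge\frac1{\mu^{1+c}}\quad\text{if }\gamma<2\sqrt{u_0}.$$

## 5 CONCLUSION

Metric privacy can remove the quadratic cost that LDP imposes on relative-error KDE. We found the exact budget at which it does so, and showed that this budget depends on the kernel only through its tail. The protocol adds one number to a standard noisy report, and that step applies to mechanisms on any metric space.

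For the Gaussian kernel at the threshold, the privacy loss is constant at distances of order $\omega/\sqrt{m_\eta}$. Theorem 4 shows that protecting larger distances has a polynomial cost. Our bounds do not determine the exact exponent of that cost, which lies between $e(a)$ and $2-a^2$. They also do not cover interactive protocols or the regime $m_\eta=o(\log(1/\mu))$. Finally, a query scans all the reports used, and it would be useful to combine the tag with fast hashing-based query structures.

## A NOTATION TABLE

| Symbol | Description |
|---|---|
| $n,\ m$ | Number of users and dimension |
| $K,\ \omega,\ \nu,\ u_0$ | Kernel profile, bandwidth, mixing measure and tail rate |
| $\alpha,\ \mu$ | Relative error and density floor |
| $\varepsilon,\ \delta,\ \eta$ | Budget per unit distance, additive slack and failure probability |
| $m_\eta,\ \gamma$ | Effective dimension and normalized budget |
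| $\theta,\ N,\ D$ | Slack parameter, tag noise and deconvolution operator |
| $L,\ \kappa,\ \sigma$ | Projection dimension, $L/2$ and noise scale |

## B MISSING PROOFS

The constants $c$ and $C$ may change from line to line. They depend only on the parameters allowed in the statement being proved.

### B.1 PROOF OF LEMMA 1

The density of $N$ is $h(z)=\frac{\theta}{1+\theta}\min\{e^z,e^{-\theta z}\}$. Hence $\ln\tilde p_x(y,s)=v+\ln h(s-v)$, where $v=\ln p_x(y)$. As a function of $v$, this expression is continuous and piecewise linear with slopes $1+\theta$ and $0$. It is therefore $(1+\theta)$-Lipschitz. ∎

### B.2 PROOF OF THEOREM 1

Choose $c=c_\theta\le\theta^2/4$ so small that $(1+\theta)(1-c)-c\ln(2e/c)\ge1$. Fix $v=x-x'\ne0$.

Up to a known additive constant in $S_i$, Algorithm 1 is the tagged version of the mechanism $x\mapsto\Pi_ix+Z$. The function $\rho$ is $R$-Lipschitz. By Lemma 1, the privacy loss at every output is at most

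$$(1+\theta)R\|\Pi_iv\|=(1+\theta)^2\|A_iv\|/\sigma\le(1+\theta)^3\sqrt m\,\|Qv\|/\sigma.$$

Here $Q$ is the orthogonal projection onto the row space of the matrix drawn in Step 1, which is a uniformly random $L$-dimensional subspace.

Let $\tau=(1+\theta)m_\eta/m$. If $\|Qv\|^2\le\tau\|v\|^2$, the loss is at most $\varepsilon\|v\|$ by the choice of $\sigma$. This always holds when $\tau\ge1$, which includes the case $\eta=0$.

Otherwise $L/m<\tau<1$, and Lemma 2.2 of Dasgupta and Gupta [2003] states that

$$\Pr\big[\|Qv\|^2\ge\tau\|v\|^2\big]\le\Big(\frac{\tau m}{L}\Big)^{L/2}\Big(\frac{1-\tau}{1-L/m}\Big)^{(m-L)/2}.$$

Bernoulli's inequality gives $1-\tau\le(1-m_\eta/m)^{1+\theta}=\eta^{2(1+\theta)/m}$. Also, $(1-L/m)^{-(m-L)/2}\le e^{L/2}$ and $L/m\le c$. The probability is thus at most

$$\Big(\frac{2em_\eta}{L}\Big)^{L/2}\eta^{(1+\theta)(1-c)}\le\exp\Big(\frac{m_\eta}{2}\,c\ln\frac{2e}{c}\Big)\,\eta^{(1+\theta)(1-c)}\le\eta.$$

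The first inequality holds because $z\ln(2e/z)$ increases on $(0,2)$. The second uses $m_\eta\le2\ln(1/\eta)$ and the choice of $c$. ∎

### B.3 PROOF OF THEOREM 2

For a bounded function $F$ with bounded continuous derivative, integration by parts gives

$$\mathbb E\,(F+F')(\ell-E_2)=F(\ell),\qquad \mathbb E\,(F-F'/\theta)(\ell+E_1/\theta)=F(\ell).$$

We have $D=(1-\partial/\theta)(1+\partial)$. So, for every smooth $\varphi$ that is bounded together with its first two derivatives,

$$\mathbb E\,(D\varphi)(\ell+N)=\varphi(\ell). \tag{5}$$

We will also use

$$\mathbb E\,e^{-jN}=\frac{\theta}{(\theta+j)(1-j)}\qquad(0\le j<1). \tag{6}$$

Let $\ell=\ln(p_x(Y)/p_q(Y))$, so that $T=(D\varphi)(\ell+N)$. Since $\varphi(\ell)=2\sqrt{p_xp_q}/(p_x+p_q)$, the expectations of $\varphi(\ell)$ under $p_x$ and under $p_q$ sum to $2B(x,q)$. They are equal because the mechanism is symmetric and $\varphi$ is even. Eq. 5 now gives $\mathbb E\,T=B(x,q)$.

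Next, $|\varphi'|\le\varphi/2$ and $|\varphi''|\le\varphi/4$, so $|D\varphi|\le5\varphi/(4\theta)$. Moreover, $\varphi(\xi)^2\le\varphi(\xi)\le2e^{-\xi/2}$. By Eq. 6 and the identity $\mathbb E\,e^{-\ell/2}=B(x,q)$,

$$\mathbb E\,T^2\le\frac{25}{8\theta^2}\,\mathbb E\,e^{-\ell/2}\;\mathbb E\,e^{-N/2}\le\frac{25}{8\theta^2}\cdot B(x,q)\cdot4\theta\le\frac{13B(x,q)}{\theta}.\qquad∎$$

### B.4 PROOF OF LEMMA 2

**Step 1: The weight $J$.** For $u\ge0$, Laplace inversion gives

$$e^{-u}=\frac{(\kappa-1)!}{2\pi\mathrm i}\int_{\kappa-\mathrm i\infty}^{\kappa+\mathrm i\infty}\frac{e^w\,dw}{(w+u)^\kappa}.$$

Substituting $w=\kappa(1+\mathrm it)$, we obtain

$$e^{-u}=\int_{\mathbb R}\Big(1+\frac{u}{\kappa(1+\mathrm it)}\Big)^{-\kappa}J(t)\,dt. \tag{7}$$

The bound $\kappa!\le e\kappa^{\kappa+1/2}e^{-\kappa}$ gives $|J(t)|\le\frac{\sqrt\kappa}{2}(1+t^2)^{-\kappa/2}$. Since $\kappa\ge4$, we have $(1+t^2)^{\kappa/4}\ge1+\kappa t^2/4$. Therefore, for every $t_1\ge0$,

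$$\int_{|t|\ge t_1}|J(t)|\,dt\le\pi(1+t_1^2)^{-\kappa/4}. \tag{8}$$

**Step 2: A pointwise bound.** Let $\beta(\zeta)=\sqrt{1/4-2\zeta}$, taken with nonnegative real part, and let $z(\zeta)=1/2-\operatorname{Re}\beta(\zeta)$. The function $z$ is continuous, and $z(b)>0$ for $b>0$.

Since $1/2-\beta=2\zeta/(1/2+\beta)$, the function $z(b/(1+\mathrm it))/b$ extends continuously to $(b,t)\in[0,\bar b]\times[-1,1]$. The extension is positive on the segment $t=0$. By compactness, there is $t_0\in(0,1]$ such that

$$z\big(b/(1+\mathrm it)\big)\ge\tfrac34z(b)\qquad\text{for all }0\le b\le\bar b\text{ and }|t|\le t_0.$$

The function $\cosh(\beta\ell)$ and its first two derivatives are bounded by $Ce^{|\ell|\operatorname{Re}\beta}$. The function $\operatorname{sech}(\ell/2)$ and its first two derivatives are bounded by $2e^{-|\ell|/2}$. So, for each $\zeta$ occurring in Eq. 4, $\varphi_\zeta$ and its first two derivatives are bounded by $Ce^{-3z(b)|\ell|/4}$. With Eq. 8, this gives

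$$|G_b(\xi)|\le Ce^{-3z(b)|\xi|/4}\le C. \tag{9}$$

**Step 3: Reduction to Gaussian noise.** Consider an ideal experiment in which $A_i$ is never replaced, $Z$ is standard Gaussian, and $S_i=N-\|Z\|^2/2$. We couple it with Algorithm 1.

The inequality $\Pr[\|A_i\|_{\rm op}>\sqrt m+\sqrt L+v]\le e^{-v^2/2}$ holds for $v\ge0$ [Davidson and Szarek, 2001]. Since $2\sqrt L\le\theta\sqrt m$, the matrix is replaced with probability at most $e^{-L/2}$.

The function $(2\pi)^{-L/2}e^{-\rho(\|y\|)}$ dominates the standard Gaussian density and equals it on the ball of radius $R$. The total variation distance between the two noise laws is therefore at most the integral of this function outside the ball. With $\chi$ the density of the norm of a standard Gaussian vector, that integral is

$$\chi(R)\int_0^\infty(1+v/R)^{L-1}e^{-Rv}\,dv\le\frac{\chi(R)}{R-L/R}\le\chi(R),$$

because $R-L/R\ge\theta\sqrt L\ge2$. The density $\chi$ decreases beyond $\sqrt L$, and $R-1\ge(1+\theta/2)\sqrt L$. For Gaussian $Z$, concentration of the norm gives

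$$\chi(R)\le\Pr[\|Z\|\ge R-1]\le e^{-\theta^2L/8}.$$

The same bound applies to $\Pr[\|Z\|>R]$. The two experiments can thus be coupled to give the same $\xi_i$ except with probability $Ce^{-cL}$. Since $G_b$ is bounded, it suffices to prove the lemma in the ideal experiment.

**Step 4: The mean.** Let $w=\Pi_i(x_i-q)$ and $\tau=\|w\|^2$. In the ideal experiment, $\tau$ is distributed as $r^2\chi_L^2/L$, and

$$\xi_i=\ell+N,\qquad\text{where}\quad \ell=\langle Z,w\rangle+\tau/2.$$

Given $\tau$, we have $\ell\sim\mathcal N(\tau/2,\tau)$. This law has density $e^{\ell/2-\tau/8}$ with respect to $\mathcal N(0,\tau)$. Also, $e^{\ell/2}/\cosh(\ell/2)=1+\tanh(\ell/2)$. With $U\sim\mathcal N(0,\tau)$, the odd term vanishes and we get

$$\mathbb E[\varphi_\zeta(\ell)\mid\tau]=e^{-\tau/8}\,\mathbb E\big[\cosh(\beta U)(1+\tanh(U/2))\big]=e^{-\tau/8+\beta^2\tau/2}=e^{-\zeta\tau}.$$

For $\operatorname{Re}\zeta\ge0$, we have $\mathbb E\,e^{-\zeta\tau}=(1+\zeta r^2/\kappa)^{-\kappa}$, which has modulus at most $1$. By Eq. 5, $\mathbb E\,G_b(\xi_i)$ is the real part of the integral in Eq. 7 with $u=br^2$, restricted to $|t|\le t_0$. By Eq. 8, it differs from $e^{-br^2}$ by at most $Ce^{-cL}$.

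**Step 5: The second moment.** Let $j=\min\{1/2,\,3z(b)/2\}$ and $b_+=j(1-j)/2$. Eq. 9 gives $G_b(\xi)^2\le Ce^{-j\xi}$. Eq. 6 gives $\mathbb E\,e^{-jN}\le2$, and $\mathbb E[e^{-j\ell}\mid\tau]=e^{-b_+\tau}$. Therefore

$$\mathbb E\,G_b(\xi_i)^2\le C(1+b_+r^2/\kappa)^{-\kappa}\le C\Big(e^{-b_+r^2/(1+\theta)}+(1+\theta)^{-\kappa}\Big).$$

For the last step, use $\ln(1+v)\ge v/(1+\theta)$ when $v=b_+r^2/\kappa\le\theta$, and monotonicity otherwise.

If $z(b)\ge1/3$, then $b_+=1/8$. If $z=z(b)<1/3$, then $b=z(1-z)/2$, and

$$b_+=b\cdot\frac32\cdot\frac{1-3z/2}{1-z}\ge\frac98\,b\ge(1+\theta)b.$$

The claimed bound follows in both cases. ∎

### B.5 PROOF OF THEOREM 3

Let $M=\max\{\mathrm{KDE}_P(q),\mu\}$. Since $e^{-ur^2/2}$ decreases in $u$,

$$\int_{u>\bar u}e^{-ur^2/2}\,\nu(du)\le\nu((\bar u,\infty))\,K(r)\le\frac\alpha8K(r).$$

By Lemma 2 and the lower bound on $L$, the bias of Algorithm 2 is at most $\alpha M/8+Ce^{-cL}\le\alpha M/4$.

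For the variance, note that $\omega^2/(8(1+\theta)\sigma^2)=u_1/2$ and $W\ge1/2$. Jensen's inequality and Lemma 2 give

$$\mathbb E[G(\xi_i)^2\mid x_i]\le C\Big(k(x_i,q)+e^{-u_1\|x_i-q\|^2/(2\omega^2)}+\mu\Big)\le CW\big(k(x_i,q)+\mu\big).$$

The summands are independent, so the output has variance at most $CWM/n$. This holds both for independent samples and for a fixed data set. By Chebyshev's inequality, the error exceeds $\alpha M$ with probability at most $CW/(n\alpha^2M)$, which is at most $1/3$ for the stated $n$. ∎

### B.6 PROOF OF COROLLARY 1

The assumption on $m_\eta$ allows an even $L$ that satisfies both Theorems 1 and 3. It remains to bound $W$. For every $u>u_0$, we have $\nu((0,u])>0$ and

$$K(r)\ge\nu((0,u])\,e^{-ur^2/2}. \tag{10}$$

If $\gamma>2\sqrt{u_0}$, choose $\theta$ so that $u_1>u_0$. Then $W\le1/\nu((0,u_1])$. For the Gaussian kernel, $W\le1$, and we may take $\bar u=1$ for every $\alpha$.

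If $\gamma=2a\sqrt{u_0}$ with $a\le1$, apply Eq. 10 with $u=(1+\theta)u_0$. Let $j=u_1/u=a^2/(1+\theta)^{10}<1$. Then

$$e^{-u_1r^2/2}\le CK(r)^j\le C\mu^{j-1}(K(r)+\mu).$$

Hence $W\le C\mu^{j-1}$. Choose $\theta$ so that $j\ge a^2-\vartheta$. ∎

### B.7 PROOF OF LEMMA 3

We first fix smooth versions of the densities. Let $\mathsf n_\tau$ be the density of $\mathcal N(0,\tau I)$. Draw $X_0\sim\mathcal N(0,2tI)$, take the law of $\mathcal M(X_0)$ as the reference measure $dy$, and let $Q_y$ be the conditional law of $X_0$ given the output $y$. For $0<\tau\le t$, set

$$g_\tau(q,y)=\int\frac{\mathsf n_\tau(x-q)}{\mathsf n_{2t}(x)}\,Q_y(dx).$$

The integrand and its derivatives in $(\tau,q)$ are bounded in $x$, locally uniformly in $(\tau,q)$. So $g$ is positive and smooth in $(\tau,q)$, and $\partial_\tau g=\frac12\Delta_qg$.

If $X\sim\mathcal N(q,\tau I)$ and $Y=\mathcal M(X)$, then

$$\nabla_q\ln g_\tau(q,Y)=\mathbb E[(X-q)/\tau\mid Y]. \tag{11}$$

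Take $\tau=s$. Jensen's inequality gives $\mathbb E\|V_q\|^4\le m(m+2)/s^2\le4m^2/s^2$. It also gives, for every vector $v$,

$$\frac{g_s(q+v,Y)}{g_s(q,Y)}=\mathbb E\Big[e^{\langle v,X-q\rangle/s-\|v\|^2/(2s)}\,\Big|\,Y\Big]\ge e^{\langle v,V_q\rangle-\|v\|^2/(2s)}.$$

Let $\|v\|=h=\sqrt{2(\delta+1)s}$, and let $E_v$ be the set of outputs on which $\langle v,V_q\rangle\ge\varepsilon h+2(\delta+1)$. On $E_v$, the ratio above is at least $e^{\varepsilon h+\delta+1}$. The family $g_s(q,\cdot)$ satisfies Eq. 2, by averaging over a common Gaussian shift. With probabilities taken under $g_s(q,\cdot)$, we obtain

$$e^{\varepsilon h+\delta+1}\Pr[E_v]\le e^{\varepsilon h+\delta}\Pr[E_v]+\eta,\qquad\text{so}\qquad\Pr[E_v]\le\eta.$$

Let $c_0=\sqrt{(1-\theta)m_\eta/m}$, so that $\varepsilon h+2(\delta+1)=c_0\Lambda h$. If $\|V_q\|>\Lambda$, then $E_v$ occurs whenever the cosine of the angle between $v$ and $V_q$ is at least $c_0$.

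A spherical cap has at least the area of its base. The unit sphere has area $m\operatorname{vol}(\mathbb B^m)\le2m\operatorname{vol}(\mathbb B^{m-1})$, where $\mathbb B^m$ is the unit ball. These directions therefore form a fraction at least $(1-c_0^2)^{m/2}/(2m)>0$ of the sphere. By the weighted AM–GM inequality,

$$1-c_0^2=\theta+(1-\theta)\eta^{2/m}\ge\eta^{2(1-\theta)/m}.$$

Averaging $\Pr[E_v]\le\eta$ over the direction of $v$ gives $\Pr[\|V_q\|>\Lambda]\le2m\eta^\theta$. The Cauchy–Schwarz inequality and the fourth-moment bound complete the proof. ∎

### B.8 PROOF OF LEMMA 4

Let $\Phi(z)=z^p$ for $z\le1/\lambda$, and continue $\Phi$ along its tangent line for $z>1/\lambda$. Then

$$\psi(z):=z\Phi'(z)-\Phi(z)=(p-1)\min\{z,1/\lambda\}^p.$$

By dilating a fixed bump function, choose a smooth, compactly supported density $\pi$ with

$$\tfrac12\lambda^{-p}\sqrt{m/s}\int\|\nabla\pi\|\le1/t.$$

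For $\tau\in[s,t]$, write $f=g_s$, $g=g_\tau$ and $z=f/g$, and define

$$\Psi(\tau)=\iint\pi(q)\,g\,\Phi(z)\,dq\,dy.$$

We have $\Psi(s)=1$. The function $\Psi$ is bounded because $\Phi(z)\le p\lambda^{1-p}z$.

**Growth of $\Psi$.** Fix $y$. The heat equation gives $\partial_\tau(g\Phi(z))=-\frac12\psi(z)\Delta g$. Since $\psi(z)$ is locally Lipschitz in $q$, we may integrate by parts:

$$\partial_\tau\int\pi g\,\Phi(z)\,dq=\frac12\int\pi\,\psi'(z)\langle\nabla z,\nabla g\rangle\,dq+\frac12\int\psi(z)\langle\nabla\pi,\nabla g\rangle\,dq.$$

Completing the square gives

$$\langle\nabla z,\nabla g\rangle=zg\,\langle\nabla\ln f-\nabla\ln g,\ \nabla\ln g\rangle\le\tfrac14\,zg\,\|\nabla\ln f\|^2.$$

The derivative is therefore at most

$$\frac{p(p-1)}8\int\pi\,gz^p\,\mathbf 1\{z<1/\lambda\}\,\|\nabla\ln f\|^2\,dq+\frac{\lambda^{-p}}2\int\|\nabla\pi\|\,\|\nabla g\|\,dq.$$

We integrate this nonnegative bound over $y$, in three parts.

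- Where $\|\nabla\ln f\|\le\Lambda$, the first term contributes at most $p(p-1)\Lambda^2\Psi(\tau)/8$.
- Elsewhere it contributes at most $\Gamma/\lambda$, because $gz^p\,\mathbf 1\{z<1/\lambda\}\le f/\lambda$.
- The second term contributes at most $1/t$, because Eq. 11 gives $\int\|\nabla g\|\,dy\le\sqrt{m/s}$.

Integrating over time and applying Grönwall's inequality, we obtain

$$\Psi(t)\le(2+t\Gamma/\lambda)\exp\big(p(p-1)\Lambda^2t/8\big). \tag{12}$$

**The Hellinger distance.** Take $\tau=t$. The densities of $\mathcal MP_{0,q}$ and $\mathcal MP_{1,q}$ are $g$ and $g\,(1+\lambda(z-1))$. For $v\ge-1$, we have $(\sqrt{1+v}-1)^2\le\min\{v^2,|v|\}$. Treating $z<1$ and $z\ge1$ separately gives

$$H^2(\mathcal MP_{0,q},\mathcal MP_{1,q})\le\lambda^2+\int g\,\min\{(\lambda z)^2,\lambda z\}\,dy. \tag{13}$$

If $\lambda z\le1$, then $(\lambda z)^2\le(\lambda z)^p=\lambda^p\Phi(z)$. If $\lambda z>1$, then $\lambda z\le1+p(\lambda z-1)=\lambda^p\Phi(z)$. The average of Eq. 13 over $q\sim\pi$ is thus at most $\lambda^p(1+\Psi(t))$, and Eq. 12 finishes the proof. ∎

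### B.9 PROOF OF THEOREM 4

By scaling, assume $\omega=1$. Fix $p\in(1,2]$ and a small $\theta\in(0,1/2)$.

**Reducing the dimension.** If $2\ln(1/\eta)/m<\theta$, restrict the data and queries to a subspace of dimension $m'=\lceil2\ln(1/\eta)/\theta\rceil\le m$. Then $w=2\ln(1/\eta)/m'$ lies in $[\theta/2,\theta]$, and

$$m_\eta\ge m'_\eta=m'(1-e^{-w})\ge(1-\theta)\,2\ln(1/\eta)\ge(1-\theta)m_\eta.$$

The first inequality holds because $m_\eta$ increases with $m$. Rename $m'$ as $m$, keeping $\varepsilon$ and $\gamma$ unchanged. Whether or not we restricted, we now have $2\ln(1/\eta)/m\ge\theta/2$, and hence

$$m\le4m_\eta/\theta,\qquad\gamma^2m_\eta\le\varepsilon^2\le\gamma^2m_\eta/(1-\theta). \tag{14}$$

**The two instances.** Set

$$s=\frac{2(\delta+1)}{\theta^2\varepsilon^2},\qquad t=\frac{2\ln(1/\mu)}{(1-\theta)u_0m},\qquad r_0^2=\frac{8(\delta+1)}{\theta^3\gamma^2},\qquad\lambda=\frac{4\mu}{K(r_0)}.$$

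Eq. 14 gives $ms\le r_0^2$. If the constant in the theorem is large enough, then $s<t$, $u_0t\le\theta$ and $\lambda\le1$.

The kernel density of $\mathcal N(q,\tau I)$ at $q$ is $\int(1+u\tau)^{-m/2}\,\nu(du)$. For $\tau=t$, it is at most $e^{-(1-\theta)u_0tm/2}=\mu$. For $\tau=s$, it is at least $K(\sqrt{ms})\ge K(r_0)$. Therefore

$$\mathrm{KDE}_{P_{0,q}}(q)\le\mu,\qquad\mathrm{KDE}_{P_{1,q}}(q)\ge4\mu.$$

With probability at least $2/3$, an accurate protocol returns at most $3\mu/2$ under $P_{0,q}$ and at least $2\mu$ under $P_{1,q}$. The two transcripts thus have total variation distance at least $1/3$, and squared Hellinger distance at least $1/9$.

Given the seed, the reports are independent, and $H^2$ is subadditive over products. Averaging over the seed gives, for every $q$,

$$\frac19\le\sum_{i=1}^nH^2(\mathcal M_iP_{0,q},\mathcal M_iP_{1,q}). \tag{15}$$

**Applying the lemmas.** In Lemma 3, we have $\sqrt{2(\delta+1)/s}=\theta\varepsilon$. By Eq. 14,

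$$\frac{\Lambda^2t}{8}\le\frac{(1+\theta)^2}{(1-\theta)^3}\,a^2\ln(1/\mu).$$

Also $t\le C$, $1/s\le Cm_\eta$ and $\eta\le e^{-m_\eta/2}$. Hence $t\Gamma\le Cm_\eta^{5/2}e^{-\theta m_\eta/4}$. This is at most $\lambda$ when $m_\eta/\ln(1/\mu)$ is large enough.

The density $\pi$ in Lemma 4 is the same for all users. Averaging Eq. 15 over $q\sim\pi$ gives

$$n\ge c\,\mu^{-p+p(p-1)a^2(1+\theta)^2/(1-\theta)^3}.$$

Choose $p=\min\{2,(1+a^2)/(2a^2)\}$, for which $p-p(p-1)a^2=e(a)$. Take $\theta$ small in terms of $\vartheta$, and absorb $c$ using $\mu\le1/C$. ∎

## C GENERALIZATION TO THE HAMMING METRIC

The same two ideas give the threshold for the Laplacian kernel $k(x,q)=e^{-\|x-q\|_1/\omega}$ on $\{0,1\}^m$. Privacy here is pure mLDP with respect to the Hamming distance, and the threshold does not depend on the dimension.

**Theorem 6.** *Let $\varepsilon^*=2\operatorname{arccosh}(e^{1/\omega})$.*

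1. *If $\varepsilon\ge(1+\theta)\varepsilon^*$ with $\theta\in(0,1]$, then $n^*\le\lceil39/(\theta\alpha^2\mu)\rceil$ for every $m$.*
2. *If $\varepsilon<\varepsilon^*$, there are $c,C>0$, depending only on $\varepsilon$ and $\omega$, such that $n^*\ge c\mu^{-1-c}$ whenever $m\ge C\ln(1/\mu)$.*

*Proof.* For Part 1, flip each bit independently with probability $1/(1+e^{\varepsilon^*})$. This mechanism is symmetric and provides $(\varepsilon^*,0)$-mLDP. Its Bhattacharyya kernel is

$$B(x,q)=\operatorname{sech}(\varepsilon^*/2)^{\|x-q\|_1}=k(x,q).$$

Now apply Lemma 1, Theorem 2 and Chebyshev's inequality.

For Part 2, choose $p\in(1,2]$ and $\theta\in(0,1)$ such that

$$j=\frac{1-\operatorname{sech}((2p-1)\varepsilon/2)}{(1-\theta)(1-e^{-1/\omega})}<1.$$

Set $t=\ln(1/\mu)/\big((1-\theta)(1-e^{-1/\omega})m\big)$, which is at most $\theta$ when $C$ is large. Start at $q$ and flip each coordinate at rate $1$. Let $P_{0,q}$ be the law of this process at time $t$. Each bit then differs from $q$ with probability $(1-e^{-2t})/2\ge(1-\theta)t$, so $\mathrm{KDE}_{P_{0,q}}(q)\le\mu$. Let $P_{1,q}$ be the mixture of $P_{0,q}$ with a point mass of weight $\lambda=4\mu$ at $q$. Eq. 15 holds as before.

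For a user's mechanism, let $f(q,y)$ be its output density, and let $g_\tau(q,y)$ be the density after flipping for time $\tau$. We may choose $f$ positive, with $\ln f(\cdot,y)$ $\varepsilon$-Lipschitz for every $y$. The same then holds for $g_\tau$, which is an average of translates of $f$. So $F=f^pg_\tau^{1-p}$ has a $(2p-1)\varepsilon$-Lipschitz logarithm.

Fix $y$. Summing over the edges $\{q,q'\}$ of the cube,

$$\begin{aligned}\partial_\tau\sum_qF(q)&=(p-1)\sum_{\{q,q'\}}\Big[F(q)\Big(1-\frac{g_\tau(q')}{g_\tau(q)}\Big)+F(q')\Big(1-\frac{g_\tau(q)}{g_\tau(q')}\Big)\Big]\\&\le(p-1)\sum_{\{q,q'\}}\Big[F(q)+F(q')-2\sqrt{F(q)F(q')}\Big]\\&\le(p-1)\,m\Big(1-\operatorname{sech}\frac{(2p-1)\varepsilon}{2}\Big)\sum_qF(q).\end{aligned}$$

At $\tau=0$ we have $F=f$. Hence, for uniform $q$ and $\tau=t$, we get $\mathbb E_q\int F\,dy\le\mu^{-(p-1)j}$. By Eq. 13 and the inequality $\min\{v^2,v\}\le v^p$, each term of Eq. 15 has average at most $2(4\mu)^p\mu^{-(p-1)j}$. It follows that

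$$n\ge\frac1{288}\,\mu^{-1-(p-1)(1-j)}.\qquad∎$$
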